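\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\smallsection}[1]{\par\smallskip\noindent\textbf{\underline{\smash{#1}}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\title{Smooth Cumulative Attention in Graph Neural Networks:\\ A Short Proof by a Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attention-based graph neural networks (GNNs) learn the weights with which nodes exchange features. Lee, Bu, Yoo, and Shin showed that these weights degenerate when accumulated over many layers: the normalized rows of the cumulative attention matrix merge for GATv2, GPRGNN, and DAGNN, and the matrix vanishes for FAGCN. Their proof uses a theorem on infinite products of stochastic matrices, the ergodic theorem for Markov chains, and spectral norms. In this work, we prove the full theorem without any of these tools. The proof rests on one inequality about a single layer. It shows that if two nodes are asymptotically farthest apart, then so are any neighbor of the first and any neighbor of the second. Moving the two nodes to the midpoint of an even walk then shows that the distance is zero. Unlike the classical contraction argument, the proof needs no positivity of long products and no division into blocks of layers. The same inequality also gives an exponential rate.
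\end{abstract}

\section{Introduction}
\label{sec:intro}

A graph neural network (GNN) computes node representations by passing features along edges, one hop per layer. Attention makes the weights of this propagation learnable. \textit{Edge-attention} models, such as GATv2~\citep{gatv2} and FAGCN~\citep{fagcn}, weigh the neighbors of a node. \textit{Hop-attention} models, such as GPRGNN~\citep{gprgnn} and DAGNN~\citep{dagnn}, weigh the layers.

\citet{lee} combined the two kinds of weights in a \textit{cumulative attention matrix}. Their main theorem (Theorem~2 there) says that this matrix degenerates with depth in all four models, and it motivates their architecture, AERO-GNN.

How much theory does this conclusion require? \citet{lee} invoke a convergence theorem of \citet{chen} for GATv2, the ergodic theorem for GPRGNN and DAGNN, and spectral-norm bounds for FAGCN. \citet{wu} analyze products of softmax attention matrices with the Hilbert projective metric and the Birkhoff contraction coefficient, and later studies build on their result~\citep{rothliebig,roth}. The simplest earlier route known to us is the Doeblin--Dobrushin argument~\citep{seneta,levin}. It groups layers into blocks long enough to have positive products, and then shows that each block is a contraction.

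In this work, we pass to the limit first and use the graph afterward. The limiting distances between rows obey a maximum principle, so no product of several layers has to be expanded or shown to contract. We make two contributions:
\begin{enumerate}
    \item \textbf{A Simpler Proof.} We prove the theorem for all four models from the triangle inequality and the existence of an even walk between two nodes. No external convergence result is used.
    \item \textbf{Uniformity and Rate.} The convergence is uniform over all bounded parameters and all orders of the layers. A separate short induction makes it exponential.
\end{enumerate}

\section{Preliminaries}
\label{sec:prelim}

\smallsection{Graphs.}
Throughout, $G=(V,E)$ is an undirected graph on $V=\{1,\dots,n\}$ with $n\ge2$ and no isolated nodes. Node $i$ has neighborhood $N(i)$ and degree $d_i=|N(i)|$. The normalized adjacency matrix $\tilde A$ has $\tilde A_{ij}=1/\sqrt{d_id_j}$ for $j\in N(i)$, and zeros elsewhere. Self-loops are allowed and count as odd cycles.\footnote{\citet{lee} write the normalization without self-loops in their Table~1 and with self-loops in their appendix. Both are covered, since adding self-loops to $G$ preserves Assumption~\ref{as:graph}.}

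\smallsection{Matrices.}
We write $M_i$ for row $i$ of a matrix $M$, $\mathbf e_a$ for the $a$-th standard row vector, and $\one$ for the all-ones column vector. Inequalities and absolute values of vectors and matrices are entrywise. A matrix is \textit{stochastic} if each of its rows is a probability vector. Products of stochastic matrices are stochastic, and the empty product is the identity.

\smallsection{Edge and Hop Attention.}
Layer $k$ of a model has an edge-attention matrix $\calA^{(k)}=(\alpha^{(k)}_{ij})$, with $\alpha^{(k)}_{ij}=0$ for $j\notin N(i)$, and a hop-attention matrix $\Gamma^{(k)}=\diag(\gamma^{(k)}_1,\dots,\gamma^{(k)}_n)$. Table~\ref{tab:models} lists them as formulated by \citet{lee}. The \textit{logits} in the table are
\[
\beta^{(k)}_{ij}=
\begin{cases}
(W^{(k)}_{edge})^\top\sigma\bigl(H^{(k-1)}_i\Vert H^{(k-1)}_j\bigr) & \text{for GATv2},\\[2pt]
(W^{(k)}_{edge})^\top\bigl(Z^{(k-1)}_i\Vert Z^{(k-1)}_j\bigr) & \text{for FAGCN}.
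\end{cases}
\]
Here, $H^{(k)}$ and $Z^{(k)}$ are the hidden and layer-aggregated features, whose dimension is fixed. The $W$'s are parameter vectors, $\sigma$ is a continuous activation function, and $\Vert$ is concatenation. The rule by which the features are updated will play no role.

\begin{table}[t]
\centering
\caption{Attention Coefficients of the Four Models}
\label{tab:models}
\smallskip
\begin{tabular}{lll}
\toprule
Model & Edge attention $\alpha^{(k)}_{ij}$, $j\in N(i)$ & Hop attention $\gamma^{(k)}_i$\\
\midrule
\textbf{GATv2} & $\exp(\beta^{(k)}_{ij})\big/\sum_{a\in N(i)}\exp(\beta^{(k)}_{ia})$ & $1$\\[2pt]
\textbf{FAGCN} & $\tanh(\beta^{(k)}_{ij})\,\tilde A_{ij}$ & a constant $c_\gamma$\\[2pt]
\textbf{GPRGNN} & $\tilde A_{ij}$ & $c_k\in\mathbb R$, the same for all $i$\\[2pt]
\textbf{DAGNN} & $\tilde A_{ij}$ & $\operatorname{sigmoid}(W_{hop}^\top H^{(k)}_i)>0$\\
\bottomrule
\end{tabular}
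\end{table}

\section{Theoretical Analysis on Cumulative Attention}
\label{sec:theory}

In what sense does attention degenerate with depth? This section recalls the definitions and the theorem of \citet{lee}.

\subsection{Measuring the Smoothness of Attention}

\smallsection{Cumulative Attention.}
The cumulative attention matrix at layer $k$ is
\begin{equation}\label{eq:T}
T^{(k)}=\Gamma^{(k)}\calA^{(k)}\calA^{(k-1)}\cdots\calA^{(1)}.
\end{equation}

\smallsection{Smoothness Score.}
The score of $T\in\mathbb R^{n\times n}$ is the mean distance between its normalized rows,
\begin{equation}\label{eq:S}
S(T)=\binom n2^{-1}\sum_{i<j}\left\lVert\frac{T_i}{\norm{T_i}_1}-\frac{T_j}{\norm{T_j}_1}\right\rVert_1 ,
\end{equation}
where a zero row is normalized to zero.

\subsection{Degeneration at Deep Layers}

\begin{assumption}\label{as:graph}
$G$ is connected and is not bipartite.
\end{assumption}

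\begin{assumption}\label{as:bounded}
One constant, independent of the layer, bounds the absolute values of all entries of the parameters and of the intermediate features.
\end{assumption}

\citet{lee} also assume that the input features are finite and pairwise distinct, which we do not use. We need Assumption~\ref{as:bounded} only through one consequence: since a logit is a fixed continuous function of bounded arguments, there is a $B<\infty$ with $|\beta^{(k)}_{ij}|\le B$ for all $i,j,k$.

\begin{theorem}[{\citealp[Theorem~2]{lee}}]\label{thm:main}
Let Assumptions~\ref{as:graph} and~\ref{as:bounded} hold, and let $k\to\infty$. Then $S(T^{(k)})\to0$ for GATv2, GPRGNN, and DAGNN, and every entry of $T^{(k)}$ tends to $0$ for FAGCN.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:limit}.
\end{proof}

\section{Proposed Proof: A Maximum Principle on Node Pairs}
\label{sec:method}

In this section, we state the one lemma behind Theorem~\ref{thm:main} and compare its proof with the earlier ones.

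\subsection{Proof Overview}

\begin{definition}\label{def:avg}
Fix $0<\epsilon\le1/n$. An $n\times n$ matrix $P$ is \textbf{\textit{$\epsilon$-averaging}} if it is stochastic and $P_{ia}\ge\epsilon$ whenever $a\in N(i)$. Define
\[
\delta^{(k)}_{ij}=\sup_R\,\norm{R_i-R_j}_1\in[0,2],
\qquad
\delta^{(k)}=\max_{i,j}\delta^{(k)}_{ij},
\]
where $R$ ranges over all products of $k$ matrices that are $\epsilon$-averaging.
\end{definition}

\begin{lemma}\label{lem:max}
Under Assumption~\ref{as:graph}, $\delta^{(k)}\to0$ as $k\to\infty$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:limit}.
\end{proof}

The conclusion of Lemma~\ref{lem:max} is classical~\citep{hajnal,seneta}, and our simplification lies in its proof. One layer need not reduce the largest distance between rows, because two nodes may have no common neighbor. However, one layer does tie the distance at a pair of nodes to the distance at each neighboring pair. In the limit, this makes the set of farthest pairs closed under moving both nodes to neighbors. Such a set contains a pair $(v,v)$, whose distance is zero.

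The four models then take a few lines each. The matrices of GATv2 are already $\epsilon$-averaging. For GPRGNN and DAGNN, the row normalization in Eq.~\eqref{eq:S} turns $\tilde A^k$ into a product of $\epsilon$-averaging matrices. For FAGCN, each layer is dominated entrywise by $(\tanh B)\tilde A$.

\subsection{Theoretical Merits}

\smallsection{Fewer Steps.}
The proofs of \citet{lee} and \citet[Lemma~3]{wu} delegate the convergence to outside theorems. The Doeblin--Dobrushin argument is elementary and short, so it is the right benchmark. It proves Lemma~\ref{lem:max} in four steps:
\begin{itemize}
    \item[(\textbf{a})] find one length $r$ such that all node pairs are joined by walks of exactly that length;
    \item[(\textbf{b})] expand a product of $r$ layers over walks, to bound all its entries below by $\epsilon^r$;
    \item[(\textbf{c})] split this guaranteed mass off the rows, to show that the block contracts row distances;
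    \item[(\textbf{d})] cut a long product into blocks, control the leftover layers, and iterate.
\end{itemize}
Our proof keeps the splitting in (\textbf{c}), but applies it to one layer, where the lower bound is the hypothesis itself. Of (\textbf{a}), it keeps only one even walk between one pair, whose length is irrelevant. Steps (\textbf{b}) and (\textbf{d}) are replaced by taking a $\limsup$. The limit of the product is never identified, so we also need no stationary distribution and no continuity or rank property of $S$.

\smallsection{No Loss of the Rate.}
The block argument gives exponential decay, which Theorem~\ref{thm:main} does not claim. Our one-layer inequality gives it too, still without blocks. Let $2h_{ij}$ be the length of a shortest even walk from $i$ to $j$, and let $h=\max_{i,j}h_{ij}$.

\begin{theorem}\label{thm:rate}
Under Assumptions~\ref{as:graph} and~\ref{as:bounded},
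\[
S(T^{(k)})\le4\bigl(1-(\epsilon/2)^h\bigr)^k,
\]
with $\epsilon=\exp(-2B)/n$ for GATv2 and $\epsilon=n^{-2}$ for GPRGNN and DAGNN. For FAGCN, $\norm{T^{(k)}_i}_1\le|c_\gamma|\sqrt n\,(\tanh B)^k$ for every $i$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

\begin{remark}
All our bounds hold for any $k$ layers multiplied in any order. They therefore cover two variants of Eq.~\eqref{eq:T} that appear in \citet{lee}: the reversed product in their proof for GATv2, and the product of the last $k$ layers for FAGCN. The network may also be retrained at each depth, provided that $B$ and $c_\gamma$ stay fixed.
\end{remark}

\section{Discussion}
\label{sec:discussion}

The merging of rows in a product of stochastic matrices is known as weak ergodicity, and it was studied systematically by \citet{dobrushin} and \citet{hajnal}. \citet{stenflo} gave a simple probabilistic treatment of backward products through random iterations of functions. In recent work on attention, \citet{biccari} apply Doeblin--Dobrushin contraction to transformers. \citet[Appendix~E.1.5]{eddib} treat learned attention on graphs with self-loops and, like \citet{lee} and \citet{wu}, bound softmax coefficients below through bounded logits. We use that bound as well.

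The other ingredients of our proof also have precedents. Following two nodes until they meet is the idea of coupling~\citep{doeblin}. Spreading a maximum to neighbors is the usual proof of the maximum principle for harmonic functions on graphs~\citep{doyle}. Rescaling nonnegative matrices into stochastic ones is standard~\citep{seneta}. The concave function of distance used for Theorem~\ref{thm:rate} is a familiar device in coupling arguments (e.g., \citealp{eberle}). What we contribute is to apply the maximum principle to the $\limsup$ of the row distances, which removes the multi-layer estimates. We are not aware of an earlier proof along these lines.

Our scope is that of the original theorem. The statement concerns the matrix $T^{(k)}$, and it does not describe node features under nonlinear propagation, which \citet{wu} study. We have not tried to optimize the constants in Theorem~\ref{thm:rate}.

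\appendix

\section{Proofs}
\label{app:proofs}

Appendix~\ref{app:limit} is the entire proof of Theorem~\ref{thm:main}. Appendix~\ref{app:rate} is needed only for the rate.

\subsection{Regarding the Limit}
\label{app:limit}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
Let $a\in N(i)$ and $b\in N(j)$. Write a product of $k\ge1$ matrices that are $\epsilon$-averaging as $R=PQ$, where $P$ is the leftmost factor. Since $P_{ia},P_{jb}\ge\epsilon$, there are probability vectors $\mu,\nu$ with $P_i=\epsilon\mathbf e_a+(1-\epsilon)\mu$ and $P_j=\epsilon\mathbf e_b+(1-\epsilon)\nu$. Hence
\[
R_i-R_j=\epsilon(Q_a-Q_b)+(1-\epsilon)\sum_{x,y}\mu_x\nu_y(Q_x-Q_y),
\]
and the triangle inequality gives
\begin{equation}\label{eq:key}
\delta^{(k)}_{ij}\le\epsilon\,\delta^{(k-1)}_{ab}+(1-\epsilon)\,\delta^{(k-1)}.
\end{equation}
Put $L_{ij}=\limsup_k\delta^{(k)}_{ij}$ and $L=\max_{i,j}L_{ij}$. There are finitely many pairs, so $L=\limsup_k\delta^{(k)}$, and Eq.~\eqref{eq:key} yields $L_{ij}\le\epsilon L_{ab}+(1-\epsilon)L$. Thus
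\begin{equation}\label{eq:max}
L_{ij}=L\quad\Longrightarrow\quad L_{ab}=L\quad\text{for all }a\in N(i),\ b\in N(j).
\end{equation}
Take a pair with $L_{ij}=L$, and join it by an even walk $i=v_0,v_1,\dots,v_{2t}=j$. (Walk from $i$ to $j$ through a node of an odd cycle, and add one lap of the cycle if the length is odd.) By Eq.~\eqref{eq:max},
\[
L=L_{v_0v_{2t}}=L_{v_1v_{2t-1}}=\dots=L_{v_tv_t}=0. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first bound the row sums $s^{(k)}=\tilde A^k\one$. The vector $u=(\sqrt{d_i})_i$ satisfies $\tilde Au=u$ and $u/\sqrt n\le\one\le u$. Multiplying by the nonnegative matrix $\tilde A^k$ gives $u/\sqrt n\le s^{(k)}\le u$, and so
\begin{equation}\label{eq:rows}
1/\sqrt n\le s^{(k)}_i\le\sqrt n\qquad\text{for all }i,k.
\end{equation}

\smallsection{GATv2.}
Each $\calA^{(\ell)}$ is stochastic, and its entries on edges are at least $\epsilon=\exp(-2B)/n$. Thus $T^{(k)}$ is a product of $k$ matrices that are $\epsilon$-averaging. Its rows are already normalized, so $S(T^{(k)})\le\delta^{(k)}\to0$ by Lemma~\ref{lem:max}.

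\smallsection{FAGCN.}
We have $|\calA^{(\ell)}|\le(\tanh B)\tilde A$ for every $\ell$, so $|T^{(k)}|\le|c_\gamma|(\tanh B)^k\tilde A^k$. By Eq.~\eqref{eq:rows}, $\norm{T^{(k)}_i}_1\le|c_\gamma|\sqrt n\,(\tanh B)^k\to0$.

\smallsection{GPRGNN and DAGNN.}
Here $T^{(k)}=\Gamma^{(k)}\tilde A^k$. Since $s^{(0)}=\one$, the row normalization of $\tilde A^k$ is the telescoping product
\[
R=\diag(s^{(k)})^{-1}\tilde A^k=P^{(k)}\cdots P^{(1)},
\qquad
P^{(\ell)}=\diag(s^{(\ell)})^{-1}\,\tilde A\,\diag(s^{(\ell-1)}).
\]
Each $P^{(\ell)}$ is stochastic because $\tilde As^{(\ell-1)}=s^{(\ell)}$. Its entries on edges are at least $\epsilon=n^{-2}$, by Eq.~\eqref{eq:rows} and because those of $\tilde A$ are at least $1/n$. For each $k$, the coefficients $\gamma^{(k)}_i$ are all positive, all negative, or all zero. The row normalization of $T^{(k)}$ is therefore $R$, $-R$, or $0$. In each case, $S(T^{(k)})\le\delta^{(k)}\to0$ by Lemma~\ref{lem:max}.
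\end{proof}

\subsection{Regarding the Rate}
\label{app:rate}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The bound for FAGCN was shown above, as was $S(T^{(k)})\le\delta^{(k)}$ for the other models with the stated $\epsilon$. Put $\rho=\epsilon/2$ and $q=1-\rho^h$. It suffices to show, by induction on $k$, that
\[
\delta^{(k)}_{ij}\le4q^k\bigl(1-\rho^{h_{ij}}\bigr)\qquad\text{for all }i,j.
\]
Both sides vanish if $i=j$, so let $i\ne j$ and $t=h_{ij}\ge1$. For $k=0$, the right side is at least $2$. For $k\ge1$, delete the first and last steps of a shortest even walk from $i$ to $j$. This gives $a\in N(i)$ and $b\in N(j)$ with $h_{ab}\le t-1$. By Eq.~\eqref{eq:key} and the induction hypothesis,
\[
\delta^{(k)}_{ij}\le4q^{k-1}\bigl[\epsilon(1-\rho^{t-1})+1-\epsilon\bigr]=4q^{k-1}(1-2\rho^t).
\]
Finally, $1-2\rho^t\le(1-\rho^t)^2\le q(1-\rho^t)$, since $t\le h$.
\end{proof}

\end{document}
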